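\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breakable]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Short Proofs for Binary Classification with Quantum Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Caro studied binary classification in which each label is one of two known quantum states. His main result is that the sample complexity depends on accuracy, confidence and VC-dimension as it does classically, with matching bounds for pure states.

We give a short proof of this result. It also extends the lower bounds to mixed states and finds the optimal dependence on the distance between pure states. One of the original claims cannot be proved as stated: the realizable upper bound is false for some mixed states. We show that the classical realizable rate holds for all VC classes exactly when neither label state has its support inside that of the other.
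\end{abstract}

\maketitle

\section{Introduction}

Learning a binary concept class of VC-dimension $d$ with accuracy $\eps$ and confidence $1-\delta$ takes $\Theta(D/\eps^2)$ examples in the agnostic case and $\Theta(D/\eps)$ in the realizable case, where
\[
D:=d+\ln(1/\delta).
\]
Caro \cite{Car21} asked what remains of this when a label arrives as a single copy of one of two quantum states $\sigma_+\neq\sigma_-$ and errors are measured in trace distance. His upper bounds go through learning with asymmetric label noise. His lower bounds consist of four separate arguments, two of which compute von Neumann entropies. We show that other measurements avoid the asymmetric noise, and that all four lower bounds follow from one inner product.

\subsection{Main Results}
Put
\[
\tau:=\tfrac12\|\sigma_+-\sigma_-\|_1,\qquad
\beta:=1-\|\sqrt{\sigma_+}\sqrt{\sigma_-}\|_1,\qquad
q:=\tfrac12\min_{s=\pm}\tr[Q_s\sigma_s],
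\]
where $Q_s$ projects onto the kernel of $\sigma_{-s}$. Thus $q>0$ exactly when neither support contains the other. We always have $\beta\le\tau\le1$. For pure states, $q=\tau^2/2$ and $\beta\le\tau^2$.

\begin{theorem}\label{main}
Let $\F$ have VC-dimension $1\le d<\infty$, and let $0<\eps<\tau$ and $0<\delta<1$.
\begin{enumerate}
\item[(a)] In the agnostic case, $O(D/\eps^2)$ examples suffice.
\item[(b)] In the realizable case, $O(\tau D/(q\eps))$ examples suffice if $q>0$.
\item[(c)] Let $\F$ be non-trivial, $\eps\le\tau/4$ and $\delta\le\delta_0<1/2$. Then the agnostic case requires $\Omega(\tau^2D/(\beta\eps^2))$ examples, and the realizable case requires $\Omega(\tau D/(\beta\eps))$.
\item[(d)] If $q=0$ and $\delta\le 1/2$, a fixed class with $d=1$ requires $\Omega(\eps^{-1}\ln\eps^{-1})$ examples in the realizable case as $\eps\to0$.
\end{enumerate}
The constants are absolute in (a) and (b). They depend only on $\delta_0$ in (c) and only on the states in (d).
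\end{theorem}

For pure states, the agnostic and realizable sample complexities are therefore
\[
\Theta\Big(\frac{d+\ln(1/\delta)}{\eps^2}\Big)
\qquad\text{and}\qquad
\Theta\Big(\frac{d+\ln(1/\delta)}{\tau\eps}\Big).
\]
The first is \cite[Corollary 5.4]{Car21}. The second improves both the upper bound $O(D/(\tau^2\eps))$ and the lower bound $\Omega(D/\eps)$ stated there. For pure states, this answers that paper's question about the dependence on $\tau$.

Theorem 4.5 of \cite{Car21} asserts a realizable bound $O(D/\eps)$, with a state-dependent factor, for \emph{all} distinct states. By (d) this is false, and (b) covers every pair of states for which such a bound is true. Appendix \ref{repair} proves a corrected bound, with a logarithmic factor, for all pairs.

\subsection{Overview over the Proof Strategy}
In the agnostic case, we shift the Holevo--Helstrom projector by a scalar so that its two error probabilities agree. The error on the measured data is then an affine function of the true risk. Ordinary empirical risk minimization applies, with no corrected loss and no contraction lemma.

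In the realizable case, we use a measurement that may be inconclusive but is never wrong. A counting argument bounds leave-one-out mistakes, and two exponential moments turn this into a PAC bound. No noise-tolerant base learner, $\eps$-net theorem or recursive subsampling is needed.

For the lower bounds, we hand the learner purifications of its examples. One family of distributions covers both cases, and the overlap of two neighbouring members is explicit.

\subsection{Related Work}
The model is from \cite{Car21}, whose arXiv numbering we use. Equalizing two noise rates by randomization is a familiar classical device. Unambiguous state discrimination goes back to Ivanovic \cite{Iva87}, Dieks and Peres; see \cite{RST03} for mixed states.

The optimal classical realizable bound is due to Hanneke \cite{Han16}. Shorter proofs are in \cite{ACSZ23} and \cite{RZ26}. The classical core of our Subsection \ref{real} is the one-inclusion predictor of \cite{HLW94}, combined with the suffix vote and the forward and backward martingale idea of \cite{ACSZ23}. We build erasures into that argument, close it with one Cauchy--Schwarz inequality, and prove every step.

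The hard distributions behind (c) are the standard ones, used also in \cite{AdW18,Car21}. We analyse them by a second-moment form of Assouad's hypercube method \cite{Ass83}.

It is known that classical label noise can cost a logarithm \cite{GH98,MN06}. Appendix K.3 of \cite{SC26} uses singletons to refute the classical noisy-label bound \cite[Theorem D.3]{Car21}, but does not treat quantum observations. Part (d) uses the same class against arbitrary quantum measurements.

\subsection{Structure of the Paper}
Sections 2 and 3 give the background and the model. Section 4 proves (a) and (b), and Section 5 proves (c) and (d). Section 6 lists open questions. The appendices contain a textbook proof, included for completeness, and the corrected realizable bound.

\section{Preliminaries}

\subsection{Basics of Quantum Information}
All Hilbert spaces are finite-dimensional. We use three standard facts \cite[Chapter 3]{Wat18}.

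First, $\beta\le\tau$ by the Fuchs--van de Graaf inequality. For pure states, $\tau^2=1-(1-\beta)^2\ge\beta$ and $\tr[Q_s\sigma_s]=\tau^2$.

Second, by Uhlmann's theorem, $\sigma_\pm$ have purifications $\psi_\pm$ with $\langle\psi_+,\psi_-\rangle=1-\beta$.

Third, if a measurement with outcome $g\in\{\pm1\}$ is applied to unit vectors $\Phi$ and $\Phi'$, then
\begin{equation}\label{helstrom}
\tfrac12\,|\E_\Phi g-\E_{\Phi'}g|\le\sqrt{1-|\langle\Phi,\Phi'\rangle|^2}.
\end{equation}

\subsection{Basics of the PAC Framework}
A class of binary functions shatters a set if it realizes every labelling of that set. Its VC-dimension is the largest size of a shattered set. The following textbook bound (see \cite[Theorem 8.3.23]{Ver18} for the expectation) also underlies the agnostic proof in \cite{Car21}. We need it only for (a), and recall its proof in Appendix \ref{chaining}.

\begin{lemma}\label{uc}
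Let $\mathcal G$ be a class of $\{0,1\}$-valued functions of VC-dimension at most $d$, where $d\geq 1$, and let $w_1,\dots,w_m$ be i.i.d. With probability at least $1-\delta$,
\[
\sup_{g\in\mathcal G}\Big|\frac1m\sum_{t=1}^m g(w_t)-\E g(w_1)\Big|\le C\sqrt{D/m},
\]
where $C$ is an absolute constant.
\end{lemma}

\section{The Binary Classification Problem with Quantum Labels}

We index the states by $y\in\{\pm1\}$, so that $\F\subseteq\{\pm1\}^\X$. Pairs $(x_t,y_t)$, $t\le m$, are drawn independently from an unknown distribution $\mu$. The learner knows $\F$ and $\sigma_\pm$, and receives each $x_t$ together with one copy of $\sigma_{y_t}$. After an arbitrary joint measurement it outputs some $h:\X\to\{\pm1\}$, whose risk is
\[
R(h)=\E\,\tfrac12\|\sigma_{h(x)}-\sigma_y\|_1=\tau\,\PP[h(x)\ne y].
\]
It must achieve $R(h)\le\inf_{f\in\F}R(f)+\eps$ with probability at least $1-\delta$. This is automatic if $\eps\ge\tau$, so we assume $\eps<\tau$.

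In the agnostic case $\mu$ is arbitrary. In the realizable case $y=f(x)$ for some $f\in\F$. We call $\F$ \emph{non-trivial} if two of its members agree at one point and differ at another. Only the realizable lower bound needs this. As in \cite{Car21}, we leave aside measurability questions; none arise for countable $\X$.

\section{Sample Complexity Upper Bounds}

Both strategies use only two-outcome measurements on single labels.

\subsection{The Agnostic Case}
Let $P$ project onto the positive eigenspaces of $\sigma_+-\sigma_-$, so that $\tr[P(\sigma_+-\sigma_-)]=\tau$. Set
\[
M:=P-\tfrac12\tr[P(\sigma_++\sigma_-)]\,I.
\]
Then $-I\le M\le I$ and $\tr[M\sigma_y]=y\tau/2$.

\begin{tcolorbox}[title={Balanced strategy},breakable]
\begin{enumerate}
\item Measure each label with $\{(I\pm M)/2\}$, obtaining $z_t=\pm1$.
\item Output an $h\in\F$ that minimizes $|\{t:h(x_t)\ne z_t\}|$.
\end{enumerate}
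\end{tcolorbox}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Since $\E[z\mid x,y]=y\tau/2$, every $h$ satisfies
\[
\PP[h(x)\ne z]=\frac12-\frac\tau4\,\E[h(x)y]=\frac12-\frac\tau4+\frac12R(h).
\]
The indicators of the sets $\{(x,z):f(x)\ne z\}$, $f\in\F$, form a class of VC-dimension $d$. By Lemma \ref{uc}, with probability at least $1-\delta$ the output minimizes the left side over $\F$ up to $2C\sqrt{D/m}$. Its excess risk is then at most $4C\sqrt{D/m}$.
\end{proof}

\subsection{The Realizable Case}\label{real}
We start with the classical predictor.

\begin{lemma}[One-inclusion prediction \cite{HLW94}]\label{loo}
One can assign a hypothesis $h_S$ to every finite multiset $S$ of examples labelled by a member of $\F$, so that in each such $S$ at most $2d$ entries $(x,y)$ satisfy $h_{S-(x,y)}(x)\ne y$. Here $S-(x,y)$ is $S$ with that one entry removed.
\end{lemma}

\begin{proof}
Join two points of a Boolean cube if they differ in exactly one coordinate. We claim that a subset $V$ of VC-dimension at most $d$ spans $e(V)\le d|V|$ edges. This is clear if $|V|\le1$. Otherwise delete the last coordinate. Let $V'$ be the image of $V$, and let $V''\subseteq V'$ consist of the points with two preimages. Then $V''$ has VC-dimension at most $d-1$. There are $|V''|$ edges in the last direction, and an edge of $V'$ has two preimages only if it lies in $V''$. Induction on the number of coordinates gives
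\[
e(V)\le e(V')+e(V'')+|V''|\le d|V'|+d|V''|=d|V|.
\]

So every nonempty such $V$ has a vertex of degree at most $2d$. By repeatedly removing one, we order $V$ so that each vertex has at most $2d$ later neighbours. Fix such an order on $\F|_U$ for every finite $U\subseteq\X$.

To define $h_S(x)$, let $U$ consist of $x$ and the instances in $S$. Take the last member of $\F|_U$ consistent with $S$, and evaluate it at $x$.

If $S$ is labelled by $f$, all its leave-one-out predictions use the same $U$. A mistake at $x$ means that $x$ occurs only once in $S$ and that $f|_U$ has a later neighbour in direction $x$. There are at most $2d$ such $x$.
\end{proof}

\begin{tcolorbox}[title={Unambiguous strategy, for $m=2n$ examples},breakable]
\begin{enumerate}
\item For each $t$, draw a fair sign $s$ and measure the label with $\{Q_s,I-Q_s\}$. Put $z_t=s$ on the first outcome and $z_t=\bot$ on the second.
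\item Let $h_t:=h_S$, where $S$ consists of the $(x_i,z_i)$ with $i<t$ and $z_i\ne\bot$.
\item Output the majority vote of $h_{n+1},\dots,h_{2n}$, with ties going to $+1$.
\end{enumerate}
\end{tcolorbox}

The next theorem is part (b) of Theorem \ref{main}.

\begin{theorem}\label{upper}
Let $q>0$. In the realizable case, the output has risk at most $8\tau D/(qn)$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $f$ be the target. The pairs $w_t=(x_t,z_t)$ are i.i.d. Since $Q_s\sigma_{-s}=0$, we have $z_t\in\{f(x_t),\bot\}$. Moreover, $\PP[z_t\ne\bot\mid x_t]\ge q$.

Let $r_t=\PP_x[h_t(x)\ne f(x)]$, and let $\ell_t$ be the indicator that $z_t\ne\bot$ and $h_t(x_t)\ne z_t$. Put $L=\sum\ell_t$ and $A=\sum r_t$, both sums running over $n<t\le2n$.

\emph{Backward in time.} Condition on the multiset $\{w_1,\dots,w_t\}$ and on $w_{t+1},\dots,w_{2n}$. This determines $\ell_{t+1},\dots,\ell_{2n}$, while $w_t$ is a uniformly random entry of the multiset. Lemma \ref{loo}, applied to the conclusive entries, shows that $\ell_t=1$ with conditional probability at most $2d/t\le2d/n$. Removing the factors $2^{\ell_t}$ in the order $t=n+1,\dots,2n$ gives
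\[
\E\,2^L\le(1+2d/n)^n\le e^{2d}.
\]

\emph{Forward in time.} Condition on $w_1,\dots,w_{t-1}$. This determines $r_t$, and $\ell_t=1$ with conditional probability at least $qr_t$. So the conditional mean of $2^{-\ell_t}$ is at most $1-qr_t/2\le e^{-qr_t/2}$. Removing factors in the order $t=2n,\dots,n+1$ gives
\[
\E\big[2^{-L}e^{qA/2}\big]\le1.
\]

By Cauchy--Schwarz, $\E e^{qA/4}\le e^d$. By Markov's inequality, $A\le4D/q$ with probability at least $1-\delta$. Wherever the vote errs, at least $n/2$ voters err. Its error probability is therefore at most $2A/n\le8D/(qn)$. Multiply by $\tau$.
\end{proof}

\section{Sample Complexity Lower Bounds}

Let $p,\lambda\in(0,1]$. Take points $x_1,\dots,x_k$ and concepts $f_a\in\F$, for $a\in\{\pm1\}^k$, with $f_a(x_i)=a_i$. If $p<1$, assume also that all $f_a$ take a common value $y_0$ at a further point $x_0$.

The distribution $\mu_a$ returns $(x_0,y_0)$ with probability $1-p$. Otherwise it picks $i\in\{1,\dots,k\}$ uniformly and returns $(x_i,y)$, where $y$ is a random sign of mean $\lambda a_i$.

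\begin{lemma}\label{cube}
Suppose a learner with $m$ examples has accuracy $\eps$ and confidence $1-\delta>1/2$ on every $\mu_a$. Put $\kappa=p\lambda^2\beta$.
\begin{enumerate}
\item[(i)] If $k=1$ and $\eps<\tau p\lambda$, then $(1-\kappa)^{2m}\le4\delta(1-\delta)$.
\item[(ii)] If $k\ge16$ and $4\eps\le\tau p\lambda$, then $m\ge k/(512\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the Uhlmann purifications as $\psi_\pm=u\pm v$. Then $u\perp v$, $\|v\|^2=\beta/2$ and $\|u\|^2=1-\beta/2$. If the sign $y$ has mean $\theta$, then
\[
\E\,\psi_y\psi_y^*=(u+\theta v)(u+\theta v)^*+(1-\theta^2)vv^*.
\]
Hence $\phi_\theta:=(u+\theta v)\otimes|0\rangle+\sqrt{1-\theta^2}\,v\otimes|1\rangle$ purifies $\E\sigma_y$, and $\langle\phi_\theta,\phi_{-\theta}\rangle=1-\theta^2\beta$. One example from $\mu_a$ is a partial trace of the pure state
\[
\Phi_a=\sqrt{1-p}\;|0,0\rangle\otimes\phi_{y_0}+\sqrt{p/k}\,\sum_{i=1}^k|i,i\rangle\otimes\phi_{\lambda a_i}.
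\]
The learner is thus a measurement on $\Phi_a^{\otimes m}$. If $a$ and $a'$ differ in one coordinate, then $\langle\Phi_a,\Phi_{a'}\rangle=1-\kappa/k$.

Let $a$ be uniform. Consider a sign $g$ computed from the output $h$ and the coordinates of $a$ other than $a_i$. Conditioning on those coordinates and using \eqref{helstrom} gives
\begin{equation}\label{corr}
\E[a_ig]\le T:=\sqrt{1-(1-\kappa/k)^{2m}}.
\end{equation}
Put $W=\frac1k\sum_{i=1}^ka_ih(x_i)$. The excess risk is at least $R(h)-R(f_a)\ge\tau p\lambda(1-W)/2$.

In case (i), success forces $W=1$. So $1-2\delta\le\E W\le T$, and squaring gives the claim.

In case (ii), success forces $W\ge1/2$. Expand $W^2$ and apply \eqref{corr} with $g=a_jh(x_i)h(x_j)$ to each term with $i\ne j$. This gives
\[
\tfrac18\le\E W^2\le\tfrac1k+T.
\]
Hence $1/256\le T^2\le2m\kappa/k$, by Bernoulli's inequality.
\end{proof}

\subsection{The Agnostic Case}

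\begin{theorem}\label{lowag}
Let $\delta<1/2$ and $\kappa_1=\beta\eps^2/\tau^2$. Every agnostic learner has
\[
m\ge\frac{\ln(4\delta(1-\delta))}{2\ln(1-\kappa_1)}.
\]
If $\eps\le\tau/4$ and $d\ge16$, then also $m\ge2^{-13}d/\kappa_1$.
\end{theorem}

\begin{proof}
Take $p=1$ in Lemma \ref{cube}. Use (i) with $\lambda\downarrow\eps/\tau$, and (ii) with $k=d$ and $\lambda=4\eps/\tau$.
\end{proof}

\subsection{The Realizable Case}

\begin{theorem}\label{lowre}
Let $\F$ be non-trivial, $\delta<1/2$ and $\kappa_2=\beta\eps/\tau$. Every learner for the realizable case has
\[
m\ge\frac{\ln(4\delta(1-\delta))}{2\ln(1-\kappa_2)}.
\]
If $\eps\le\tau/4$ and $d\ge17$, then also $m\ge2^{-11}(d-1)/\kappa_2$.
\end{theorem}

\begin{proof}
Take $\lambda=1$, so that $f_a$ realizes $\mu_a$. Use (i) with $p\downarrow\eps/\tau$, and (ii) with $k=d-1$ and $p=4\eps/\tau$. The point $x_0$ comes from non-triviality in (i), and is the remaining point of a shattered set in (ii).
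\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Here $\kappa_j\le1/4$, so $-\ln(1-\kappa_j)\le2\kappa_j$. For $\delta\le\delta_0$ we have $-\ln(4\delta(1-\delta))\ge c\,(16+\ln(1/\delta))$, with $c=c(\delta_0)>0$. The first bound in each of Theorems \ref{lowag} and \ref{lowre} thus gives the confidence term and settles $d\le16$. The second gives the dimension term for larger $d$.
\end{proof}

Some restriction on $\delta$ is unavoidable, since a coin toss learns a two-element class with confidence $1/2$.

It remains to prove (d). If $q=0$, we may assume by symmetry that the support of $\sigma_+$ lies in that of $\sigma_-$. Then $\sigma_+\le K\sigma_-$ for some $K>1$. Part (d) is the case $N=\lceil\tau/\eps\rceil-1$ of the next theorem.

\begin{theorem}\label{counter}
Let $\sigma_+\le K\sigma_-$. On $\X=\mathbb N$, let $\F=\{f_j\}_{j\in\mathbb N}$, where $f_j(x)=+1$ exactly when $x=j$. This class has VC-dimension $1$. If $N\in\mathbb N$, $\eps<\tau/N$ and $\delta\le1/2$, then every learner for the realizable case has
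\[
m\ge\frac{N\ln(N/4)}{4\ln K}.
\]
\end{theorem}

\begin{proof}
Draw the target index $j$ and the instances independently and uniformly from $\{1,\dots,N\}$. Success requires $h=f_j$ on this set.

Condition on the instances, and let $n_j$ count the occurrences of $j$. The $N$ outputs $f_j$ correspond to measurement operators $E_j\ge0$ with $\sum_jE_j\le I$. Under target $f_j$, the joint state of the labels is at most $K^{n_j}\sigma_-^{\otimes m}$ in the operator order. At most $N/4$ indices have $n_j>4m/N$. So the success probability is at most
\[
\frac14+\frac{K^{4m/N}}N\sum_j\tr[E_j\sigma_-^{\otimes m}]\le\frac14+\frac{K^{4m/N}}N.
\]
The right side does not depend on the instances, so it must be at least $1/2$.
\end{proof}

\begin{remark}
For $\sigma_+=\operatorname{diag}(\frac23,\frac13)$ and $\sigma_-=\operatorname{diag}(\frac13,\frac23)$, we can take $K=2$, and both Holevo--Helstrom error probabilities equal $\frac13$. With $d=1$ and $\delta=\frac14$, \cite[Theorem 4.5]{Car21} would give $m=O(1/\eps)$, contradicting Theorem \ref{counter}.

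The gap is in the induction step of \cite[Theorem D.3]{Car21}. A guarantee for the base learner run on a subsample is applied there to its output on a larger sample. Consistency with the data passes to subsamples, but minimizing disagreements does not.
\end{remark}

\section{Conclusion and Outlook}

For pure labels, the sample complexity is now determined up to constants in $d$, $\eps$, $\delta$ and the states. For mixed labels, the classical agnostic rate always persists, and the classical realizable rate persists exactly when both states can be identified unambiguously. Two questions remain.
\begin{itemize}
\item What is the optimal dependence on a pair of mixed states? Our bounds leave a gap between $\tau^2/\beta$ and $1$ in the agnostic case, and between $\tau/\beta$ and $\tau/q$ in the realizable case.
\item The unambiguous strategy needs the kernels of the states exactly. What is the realizable rate for pure states that are not known in advance?
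\end{itemize}

\appendix

\section{Proof of Lemma \ref{uc}}\label{chaining}

This is Dudley's chaining argument. By McDiarmid's inequality and symmetrization, it suffices to show $\E\max_{v\in V}|\langle s,v\rangle|=O(\sqrt{dm})$. Here $s\in\{\pm1\}^m$ is uniform, and $V\subseteq\{0,1\}^m$ has VC-dimension at most $d$.

Let $V_j\subseteq V$ be maximal with pairwise Hamming distances greater than $4^{-j}m$, and let $N_j=|V_j|$. By a union bound, $k=\lceil2\cdot4^j\ln N_j\rceil$ random coordinates separate all points of $V_j$ with positive probability. Sauer's lemma then gives
\[
N_j\le\sum_{i\le d}\binom ki\le t^{-d}e^{tk}\qquad(0<t\le1).
\]
Taking $t=4^{-j-1}$ yields $\ln N_j\le4d(j+1)$.

We have $N_0=1$, and $V_j=V$ for large $j$. By maximality, each point of $V_j$ is within Euclidean distance $2^{1-j}\sqrt m$ of a point of $V_{j-1}$. Telescoping along these links and applying the sub-Gaussian maximal inequality at each level gives
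\[
\E\max_{v\in V}|\langle s,v\rangle|\le\sqrt m+\sum_{j\ge1}2^{1-j}\sqrt{2m\ln(2N_j)}=O(\sqrt{dm}).
\]

\section{A Realizable Bound for All Label States}\label{repair}

The following replaces \cite[Theorem 4.5]{Car21} when $q=0$. The two-stage method is Laird's \cite{Lai88}. By Theorem \ref{counter}, the dependence on $\eps$ cannot be improved in that case.

\begin{theorem}
For any distinct label states, $O\big((d\ln(2\tau/\eps)+\ln(1/\delta))/(\tau\eps)\big)$ examples suffice in the realizable case.
\end{theorem}

\begin{proof}
Put $\alpha=\eps/\tau$, and draw $m_1=2\lceil24(d+\ln(2/\delta))/\alpha\rceil$ instances. For each labelling of them by $\F$, form the majority vote of Subsection \ref{real} with no erasures. By Sauer's lemma, the resulting set $G$ of hypotheses satisfies
\[
\ln|G|\le d\ln(em_1/d)=O\big(d\ln(2/\alpha)+\ln(1/\delta)\big).
\]
Apply the proof of Theorem \ref{upper} to the true labelling, with $1$ in place of $q$. With probability at least $1-\delta/2$, some $g_0\in G$ has error probability at most $\alpha/3$. Condition on such a $G$.

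Measure $m_2$ fresh labels with the balanced measurement, and output a member of $G$ with the fewest disagreements. Suppose $g\in G$ has error probability $r>\alpha$. The variable $\xi=z(g(x)-g_0(x))/2\in\{0,\pm1\}$ has $\E\xi\le-\tau r/3$ and $\E\xi^2\le4r/3$. Since $e^b\le1+b+b^2$ for $|b|\le1$,
\[
\E e^{\tau\xi/8}\le1-\tau^2r/48\le e^{-\tau\eps/48}.
\]
Selecting $g$ requires $\sum_t\xi_t\ge0$, which has probability at most $e^{-m_2\tau\eps/48}$. A union bound with $m_2=\lceil48\ln(2|G|/\delta)/(\tau\eps)\rceil$ completes the proof.
\end{proof}

\end{document}
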